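# Smooth Metrics That Equal the Geodesic Distance Away from the Cut Locus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the geodesic distance can be smoothed near the cut locus without losing the triangle inequality. On every complete connected Riemannian manifold $M$ without boundary, and for every neighborhood of the cut locus in $M\times M$, there is a metric with $C^\infty$ square that equals the geodesic distance outside that neighborhood. It can be chosen to retain the Laplacian comparison inequality exactly. On closed manifolds we obtain smooth metrics by a pointwise formula from the all-pairs convex program of Edelstein, Guillen, Solomon and Ben-Chen, for smooth, symmetric, nondegenerate elliptic regularizers and small weight $\alpha$. These metrics are exact outside an $O(\alpha)$ neighborhood of the cut locus. Their squares are uniformly semiconcave and have $C^k$ norm $O(\alpha^{2-3k/2})$ for every $k\ge2$. An explicit surface shows that all these exponents are optimal.

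## 1 Introduction

The geodesic distance $d(x,y)$ fails to be smooth in two places. The singularity on the diagonal disappears on squaring, but the one on the cut locus does not. One would like a replacement that is smooth, is a metric, and is exact away from the cut locus.

Edelstein, Guillen, Solomon and Ben-Chen [2023] regularize $d$ by a convex program on the product manifold. They close by asking whether its solution is a metric, and note that they know of no result that regularizes geodesic distances into smooth metrics. They also expect the free boundary theory of Générau, Oudet and Velichkov [2022] to extend from the Dirichlet energy to general elliptic regularizers.

We prove that the three requirements are compatible on every complete manifold without boundary. On closed manifolds we also determine their cost. If $d$ may be changed only within distance $\varepsilon$ of the cut locus, the $k$-th derivatives of the squared metric can be kept of order $\varepsilon^{2-3k/2}$ for $k\geq2$, and in general no smaller. The metrics attaining these bounds come from the all-pairs program, whose regularity theory we develop for small weights.

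### 1.1 Related Work

*Regularized distances.* The biharmonic distance [Lipman et al. 2010] is a metric but does not approximate $d$. The heat method [Crane et al. 2013] smooths $d$ but can violate the triangle inequality. Spectrally truncated earth mover's distances [Solomon et al. 2014] satisfy it, but are not designed to be exact. Edelstein et al. [2023] prove existence, uniqueness, symmetry and uniform convergence for their program.

*Smoothing on manifolds.* Greene and Wu [1979] smooth functions while nearly preserving gradient and Hessian bounds, and Azagra and Ferrera [2014] obtain $C^{1,1}$ approximations by sup-inf convolution. Neither addresses the triangle inequality. Our gluing follows Richberg [1968]. It uses a two-variable form of Générau's [2019] theorem that the Laplacian of the distance is $-\infty$ on the cut locus.

*Gradient constraints.* In Euclidean domains, the reduction of a gradient constraint to an obstacle goes back to Brezis and Sibony [1971]; see Safdari [2018] for general convex constraints. On manifolds the reduction can fail. For one source, the Dirichlet energy and small weight, Générau et al. [2022] prove that it holds, together with $C^{1,1}$ regularity and uniform semiconcavity. This is the closest earlier work. In the all-pairs problem each partial gradient must be bounded separately, although the equation only involves the sum of the two Laplacians. We handle this with the geodesic flow.

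### 1.2 Contributions

- Smooth metrics that are exact outside any prescribed neighborhood of the cut locus, on all complete manifolds (Theorem 3.2).
- On closed manifolds, for small weights and smooth nondegenerate regularizers: reduction to an obstacle problem, $C^{1,1}$ regularity and uniform semiconcavity, for all pairs and for a point source (Theorems 4.1 and 4.2).
- On closed manifolds, derivative bounds of every order, with matching lower bounds on an explicit surface (Theorems 5.1 and 5.2).

## 2 Background

Throughout, $M$ is a smooth, complete, connected Riemannian $n$-manifold without boundary, and *closed* means compact. A *metric* is a distance function on the set $M$. We write $X=M\times M$ and $z=(x,y)$. The gradient and Laplacian in the $i$-th variable are $\nabla_i$ and $\Delta_i$. A function on $X$ is *separately 1-Lipschitz* if it is 1-Lipschitz in each variable.

For continuous $u$, the notation $\nabla^2u\le\Lambda$ means that $u(\gamma(t))-\Lambda t^2/2$ is concave along all unit-speed geodesics. Following the geodesic in the direction $-\nabla u$ shows that, at points of differentiability,

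$$u\ge0\ \text{ and }\ \nabla^2u\le\Lambda\ \text{ everywhere}\quad\Longrightarrow\quad|\nabla u|^2\le2\Lambda u.\tag{1}$$

### 2.1 The Cut Locus

The cut locus $\mathcal C\subset X$ consists of the pairs $x\ne y$ such that no shortest geodesic from $x$ to $y$ remains shortest beyond $y$. It is closed and symmetric, and its complement is the largest open set on which $d^2$ is smooth [Sakai 1996, Ch. III]. We use the representation

$$d^2(z)=\min_{s\in M}G(z,s),\qquad G(z,s)=2d(x,s)^2+2d(s,y)^2.$$

The minimizers $s$ are the midpoints of $z$. If $s$ is a midpoint, then $G$ is smooth near $(z,s)$, and there

$$\nabla_1G=-4\exp_x^{-1}s,\qquad\nabla_2G=-4\exp_y^{-1}s.\tag{2}$$

If $z$ has a single midpoint and the Hessian $G_{ss}$ is positive definite there, the implicit function theorem shows that $d^2$ is smooth near $z$. If $M$ is closed, the pairs $(z,s)$ with $s$ a midpoint form a compact set, and each derivative of $G$ is bounded on a fixed neighborhood of it. In particular $\nabla^2d^2\le C$ on $X$.

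### 2.2 The All-Pairs Problem

Let $M$ be closed. We call a regularizer $F(\xi,z)$ on $TX$ *elliptic* if it is $C^\infty$, its Hessian $F_{\xi\xi}$ is positive definite everywhere, and $F_\xi(0,z)=0$. We call it *symmetric* if it is invariant under exchanging the two factors. Examples are the Dirichlet energy, alignment to a smooth vector field in each variable, and $(1+|\xi|^2)^{p/2}$ for $p>1$. The problem is

$$\boxed{\begin{array}{rl}\text{Minimize}_U& J(U)=\alpha\int_XF(\nabla U,z)-\int_XU\\ \text{subject to}&U\text{ separately 1-Lipschitz},\quad U(x,x)\le0\text{ for all }x.\end{array}}\tag{3}$$

Edelstein et al. [2023] introduced it for $F=\frac12|\xi|^2$. Admissible functions satisfy $U\le d$. By compactness and strict convexity there is a unique minimizer $U_\alpha$, and it is symmetric when $F$ is.

## 3 Smooth Metrics on Complete Manifolds

Our first observation is that, for small changes of $d$ near $\mathcal C$, the triangle inequality follows from the gradient bounds alone.

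**Lemma 3.1.** *There is a continuous function $\delta:X\to[0,\infty)$, positive on $\mathcal C$ and zero near the diagonal, such that every symmetric, separately 1-Lipschitz function $\rho$ with $d-\delta\le\rho\le d$ is a metric.*

The reason is that a path which continues past a cut point is longer than necessary by a definite amount. The lemma makes the smoothing problem local, which leads to the following theorem.

**Theorem 3.2.** *Let $W\subset X$ be an open set containing $\mathcal C$, and let $\varepsilon:X\to(0,\infty)$ be continuous. There is a metric $\rho$ on $M$ such that*

1. *$\rho^2\in C^\infty(X)$;*
2. *$\rho=d$ outside $W$ and near the diagonal;*
3. *$d-\varepsilon\le\rho\le d$.*

*If $h$ is continuous off the diagonal and $\Delta_1d\le h$ wherever $d$ is smooth, we can also arrange that $\Delta_1\rho\le h$ at every point off the diagonal.*

For example, if $\mathrm{Ric}\ge0$, we get a metric with $|\nabla_1\rho|\le1$ and $\Delta_1\rho\le(n-1)/d\le(n-1)/\rho$ in the classical sense for all $x\ne y$. Both statements are proved in Supplemental 1.

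## 4 Regularity of the Minimizers

From now on $M$ is closed. Positive constants $c,C,\alpha_0$ depend only on $M$ and $F$.

### 4.1 All Pairs

**Theorem 4.1.** *Let $F$ be elliptic and symmetric, let $0<\alpha\le\alpha_0$, and put $\Omega_\alpha=\{U_\alpha<d\}$.*

1. *$U_\alpha$ minimizes $J$ among all Lipschitz functions $U\le d$.*
2. *$d-U_\alpha\le C\alpha$, and $\mathcal C\subset\Omega_\alpha\subset\{\operatorname{dist}(\cdot,\mathcal C)\le C\alpha\}$.*
3. *$U_\alpha^2\in C^{1,1}(X)$, with $-C/\alpha\le\nabla^2U_\alpha^2\le C$.*
4. *In $\Omega_\alpha$, the function $U_\alpha$ is smooth, solves $\operatorname{div}F_\xi(\nabla U_\alpha,z)=-1/\alpha$, and has $|\nabla_1U_\alpha|<1$ and $|\nabla_2U_\alpha|<1$.*

The proof is in Supplemental 2 and 3. The separate gradient bounds in item 4 rest on the following fact. On $\partial\Omega_\alpha$, the vectors $-\nabla_1U_\alpha$ and $\nabla_2U_\alpha$ are the initial and final velocities of one geodesic. We add to $|\nabla_1U_\alpha|^2$ a small multiple of the squared failure of this relation. The sum still equals 1 on $\partial\Omega_\alpha$, and it is strongly convex in the full gradient, so a maximum principle applies.

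### 4.2 A Fixed Source

The same proof extends the regularity and semiconcavity theorems of Générau et al. [2022] to all elliptic regularizers in our sense. This confirms the expectation of Edelstein et al. for smooth nondegenerate $F$.

**Theorem 4.2.** *Let $F$ be elliptic on $TM$. Let $u_\alpha$ minimize $\alpha\int_MF(\nabla u,x)-\int_Mu$ among 1-Lipschitz functions with $u(x_0)\le0$. For $0<\alpha\le\alpha_0$, items 1–4 hold with $X$, $d$, $\mathcal C$ replaced by $M$, $d(x_0,\cdot)$ and the cut locus of $x_0$, and with $|\nabla u_\alpha|<1$ in item 4.*

## 5 Optimal Smooth Metrics

### 5.1 Construction

The Hessian of $U_\alpha$ jumps across $\partial\Omega_\alpha$. We remove the jump by a pointwise formula. Let $c_0=c_0(M,F)$ be the constant of Lemma S4, and fix a smooth probability density $\nu$ with compact support in $(c_0/2,c_0)$. Define

$$\boxed{\ \rho_\alpha(z)^2=\int\min\{d(z)^2,\ U_\alpha(z)^2+\alpha^2t\}\,\nu(t)\,dt.\ }\tag{4}$$

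**Theorem 5.1.** *Let $F$ be elliptic and symmetric, and let $0<\alpha\le\alpha_0$. Then $U_\alpha$ and $\rho_\alpha$ are metrics, and*

1. *$\rho_\alpha=d$ wherever $\operatorname{dist}(\cdot,\mathcal C)>C\alpha$, and $0\le d-\rho_\alpha\le C\alpha$ everywhere;*
2. *$\rho_\alpha^2\in C^\infty(X)$ and $\nabla^2\rho_\alpha^2\le C$;*
3. *$\|\rho_\alpha^2\|_{C^k(X)}\le C_k\,\alpha^{2-3k/2}$ for every $k\ge2$, with $C_k$ independent of $\alpha$.*

*For the Dirichlet energy, $\rho_\alpha$ is invariant under all isometries of $M$.*

See Supplemental 4 for the proof.

### 5.2 Lower Bound

Convolution at scale $\varepsilon$ gives $k$-th derivatives of order $\varepsilon^{1-k}$, but it also changes $d$ far from the cut locus. Exactness forces the larger bounds of Theorem 5.1, even for functions that are not squares of metrics.

**Theorem 5.2.** *There is a smooth Riemannian 2-sphere with the following property. For each $k\ge2$ there is $c_k>0$ such that, for all small $\varepsilon$, every $R\in C^k(X)$ equal to $d^2$ on $\{\operatorname{dist}(\cdot,\mathcal C)>\varepsilon\}$ satisfies*
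$$\|R\|_{C^k(X)}\ge c_k\,\varepsilon^{2-3k/2}.$$

The obstruction is an endpoint of the cut locus. At distance $\varepsilon$ in front of it, the Hessian of $d$ varies on the transverse scale $\varepsilon^{3/2}$. The proof is in Supplemental 5.

## 6 Conclusions and Future Work

The geodesic distance of a complete manifold can be made smooth off the diagonal, as a metric, by changing it only near the cut locus. On closed manifolds, one convex program followed by (4) does this with the best possible worst-case derivative bounds.

Our estimates use nondegenerate ellipticity, so they cover neither $F=|\xi|^p$ with $p\ne2$ nor the Hessian regularizer. We also do not treat large weights or manifolds with boundary. Lemma 3.1 does not depend on the regularizer. It would apply to a symmetric Hessian-regularized all-pairs problem with small weight if exactness away from the cut locus could be proved there.

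# Supplemental Material

## 1 Smooth Metrics on Complete Manifolds (Section 3)

### 1.1 Proof of Lemma 3.1

Let $r(y)=\frac12\min\{1,\operatorname{inj}(y)\}$, which is positive and continuous. Put

$$E(x,y)=d(x,y)+r(y)-\max_{d(y,p)\le r(y)}d(x,p).$$

This function is continuous and nonnegative. It is positive on $\mathcal C$, because $E(x,y)=0$ would extend a shortest geodesic beyond $y$. Define

$$\delta(x,y)=\tfrac12\min\Big\{E(x,y),\ E(y,x),\ \big(d(x,y)-\max\{r(x),r(y)\}\big)_+\Big\}.$$

It is positive on $\mathcal C$ and zero near the diagonal. A function $\rho$ as in the lemma satisfies $d/2\le\rho\le d$, so it remains to show $\rho(x,w)\le\rho(x,y)+\rho(y,w)$.

If $\rho(x,y)=d(x,y)$ or $\rho(y,w)=d(y,w)$, this is the Lipschitz bound. Otherwise $d(x,y)$ and $d(y,w)$ both exceed $r(y)$. Let $p$ be the point at distance $r(y)$ from $y$ on a shortest geodesic to $w$. Then

$$d(x,w)\le d(x,p)+d(y,w)-r(y)\le d(x,y)+d(y,w)-E(x,y).$$

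The same holds with $E(w,y)$ in place of $E(x,y)$. Averaging the two inequalities gives

$$\rho(x,w)\le d(x,w)\le d(x,y)+d(y,w)-\delta(x,y)-\delta(y,w)\le\rho(x,y)+\rho(y,w).\qquad\square$$

### 1.2 Local Pieces

**Lemma S1.** *For $z_0\in\mathcal C$ and $\Lambda>0$ there is a smooth function $\phi\ge d$ near $z_0$ with $\phi(z_0)=d(z_0)$ and $\Delta_i\phi(z_0)\le-\Lambda$ for $i=1,2$.*

*Proof.* It suffices to find such functions $R$ for $d^2$ and take square roots. Let $L$ be large.

If $z_0$ has two midpoints $s_0,s_1$, put $G_j=G(\cdot,s_j)$ and

$$R=\tfrac12(G_0+G_1)-L(G_0-G_1)^2.$$

Near $z_0$ we have $R\ge\min(G_0,G_1)\ge d^2$. In this case let $\omega$ be the differential of $G_0-G_1$ at $z_0$.

If $z_0$ has a single midpoint $s_0$, then $G_{ss}(z_0,s_0)$ has a null vector $\xi\neq0$, since $d^2$ is not smooth near $z_0$. In normal coordinates centered at $z_0$ and $s_0$, let $\omega=\partial_\xi\partial_zG(0,0)$ and $R(z)=G(z,-L\omega(z)\xi)\ge d^2(z)$.

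In both cases $\nabla^2R(z_0)$ is a fixed form minus $2L\,\omega\otimes\omega$. By (2), both components of $\omega$ are nonzero. Hence $\Delta_iR(z_0)\to-\infty$ as $L\to\infty$. $\square$

**Lemma S2.** *Let $z_0\in\mathcal C$ and $\Lambda,\eta>0$. There are arbitrarily small neighborhoods $O$ of $z_0$ and smooth functions $\sigma$ near $\overline O$ such that*

$$|\nabla_i\sigma|\le1,\quad\Delta_i\sigma\le-\Lambda,\quad\sigma>d-\eta\ \text{ on }O,\qquad\sigma(z_0)<d(z_0),\qquad\sigma>d\ \text{ on }\partial O.$$

*Proof.* Use a product of normal coordinates at $z_0=(x_0,y_0)$. Take $\phi$ from Lemma S1 with $\Delta_i\phi(z_0)\le-2\Lambda-n-1$. After adding $|z-z_0|^4$, we have $\phi>d$ on $\overline B\setminus\{z_0\}$ for a small ball $B$. Put

$$\psi(x,y)=\min_{(x',y')\in\overline B}\big[\phi(x',y')+d(x,x')+d(y,y')\big].$$

This function is separately 1-Lipschitz, and $\psi\ge d$. Equality forces $(x',y')=z_0$ and $d(x,y)=d(x,x_0)+d(x_0,y_0)+d(y_0,y)$. Since $z_0\in\mathcal C$, equality holds exactly at $z_0$. By compactness, the minimizers $z'=(x',y')$ tend to $z_0$ as $z\to z_0$.

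For $z$ near $z_0$, let $\gamma_1,\gamma_2$ be shortest geodesics from $x'$ to $x$ and from $y'$ to $y$. Translating them in coordinates by a small $\zeta=(\zeta_1,\zeta_2)$ gives

$$\psi(z+\zeta)\le\phi(z'+\zeta)+\operatorname{length}(\gamma_1+\zeta_1)+\operatorname{length}(\gamma_2+\zeta_2),$$

with equality at $\zeta=0$. The last two terms are smooth in $\zeta$, and their second derivatives are bounded by a constant times the lengths of the $\gamma_i$. Therefore the coordinate Hessian satisfies $D^2\psi\le D^2\phi(z_0)+I$ near $z_0$, in the sense of concavity.

The mollifications $\psi_\tau$ inherit this bound. On the closure of a small ball $O$ they thus satisfy $\Delta_i\psi_\tau\le-2\Lambda$, as well as $|\nabla_i\psi_\tau|\le1+C\tau$. Choose $0<\eta'<\min\{\eta,\min_{\partial O}(\psi-d)\}$. For small $\tau$, the function $\sigma=\psi_\tau/(1+C\tau)-\eta'$ has all the required properties. $\square$

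### 1.3 Proof of Theorem 3.2

Apply Lemma S2 at each $z_0\in\mathcal C$. We choose the parameters so that both $(O,\sigma)$ and its mirror image under $(x,y)\mapsto(y,x)$ satisfy

$$\overline O\subset W\cap\{\delta>0\},\qquad\operatorname{diam}O\le1,\qquad\sigma>d-\min(\varepsilon,\delta)\ \text{ on }O,$$

and also $\Delta_1\sigma\le h$ on $O$ if $h$ is given. Fix $0<\theta<d(z_0)-\sigma(z_0)$.

The open sets $\{z\in O:\sigma+\theta<d\}$ cover the closed set $\mathcal C$. Take finitely many for the part of $\mathcal C$ in each compact annulus about a fixed point, and add their mirror images. This gives a locally finite symmetric family $(O_j,\sigma_j,\theta_j)$.

Let $T_j$ be independent random variables with smooth densities compactly supported in $(0,\theta_j)$, with the same density for mirror images. Define

$$\rho(z)=\mathbb E\,\min\big(\{d(z)\}\cup\{\sigma_j(z)+T_j:z\in O_j\}\big).$$

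Then $\rho$ is symmetric, equals $d$ outside $\bigcup O_j$, and satisfies $d-\min(\varepsilon,\delta)\le\rho\le d$.

Near $\partial O_j$ the $j$-th entry exceeds $d$ and can be omitted. So locally $\rho=m(d,\sigma_1,\dots,\sigma_k)$, where

$$m(t_0,\dots,t_k)=t_0+\mathbb E\min\{0,\ t_1-t_0+T_1,\dots,t_k-t_0+T_k\}.$$

The function $m$ is smooth, because the expectation is a convolution in the variables $t_j-t_0$. It is concave, and its partial derivatives are nonnegative with sum 1.

Near a point of $\mathcal C$ we have $\sigma_j+\theta_j<d$ for some $j$, so there $\rho$ is a smooth function of the $\sigma_j$ alone. Hence $\rho$ is smooth off the diagonal. It equals $d$ near the diagonal, so $\rho^2\in C^\infty(X)$. The chain rule gives $|\nabla_i\rho|\le1$ and $\Delta_1\rho\le h$. By Lemma 3.1, $\rho$ is a metric. $\square$

## 2 Uniform Semiconcavity for the Obstacle Problem (Section 4)

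In this section $X$ can be any closed connected manifold, and $F$ is elliptic on $TX$. Subscripts on functions denote covariant derivatives in an orthonormal frame. Write

$$\mathcal Av=\operatorname{div}F_\xi(\nabla v,z)=a^{ij}(\nabla v,z)v_{ij}+b(\nabla v,z).$$

For a given $v$, put

$$N=1+|\nabla^2v|,\qquad B^k=a^{ij}_{\xi_k}v_{ij}+b_{\xi_k},\qquad\mathcal Lw=a^{ij}w_{ij}+B^kw_k.$$

If $|\nabla v|\le C$, then $a^{ij}$ is uniformly elliptic and $B^k=O(N)$.

**Proposition S3.** *Let $\psi$ be a function on $X$ with $\nabla^2\psi\le\Lambda$. There are $\alpha_0$ and $C$, depending only on $X,F,\psi$, such that for $\alpha\le\alpha_0$ there is $v\in C^{1,1}(X)$ with*

$$v\le\psi,\qquad\mathcal Av\ge-1/\alpha,\qquad|\nabla v|\le C,\qquad-C/\alpha\le\nabla^2v\le C.$$

*On $\{v<\psi\}$, the function $v$ is smooth and $\mathcal Av=-1/\alpha$.*

We use the exponential penalization applied to envelopes by Berman [2019] and Tosatti [2018]. Adding $|\nabla v|^2$ to a second derivative is standard and appears in Générau et al. [2022]. The free choice of the derivative of a null vector comes from Andrews [2007].

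*Proof.* Mollifying in charts and using a partition of unity, we find smooth functions $\phi=\phi_\tau$, $0<\tau\le1$, that tend uniformly to $\psi$ as $\tau\to0$. Their gradients are bounded and their Hessians are bounded above, uniformly in $\tau$. Set

$$H[v]=\max_{z\in X,\ |\xi|=1}\big(\nabla^2v(\xi,\xi)+|\nabla v|^2\big),$$

and fix $K$ with $H[t\phi]\le K-1$ for all $\tau$ and all $t\in[0,1]$. Consider the equation

$$\mathcal Av+1/\alpha=\beta,\qquad\beta=e^{(v-t\phi)/\tau}.\tag{5}$$

*Step 1: bounds when $H[v]\le K$.* Let $v$ be a smooth solution with $H[v]\le K$. Then $\nabla^2v\le K$, so $v-\min v\le C$, and (1) gives $|\nabla v|\le C$. It follows that $-1/\alpha\le\mathcal Av\le C$. Hence

$$-C/\alpha\le\nabla^2v\le K,\qquad v\le t\phi+\tau\log(C+1/\alpha).\tag{6}$$

Integrating (5) shows that $v-t\phi=\tau\log(1/\alpha)$ at some point. For fixed $\alpha$, therefore, $v$ is bounded in $C^{1,1}$ independently of $t$ and $\tau$.

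*Step 2: $H[v]=K$ is impossible for small $\alpha$.* Suppose $H[v]=K$. With $g$ the metric tensor of $X$, the tensor $S=(K-|\nabla v|^2)g-\nabla^2v$ is nonnegative and has a unit null vector $e_1$ at some point $z_0$. We compute at $z_0$, where

$$v_{1k}=(K-|\nabla v|^2)\delta_{1k}=O(1).$$

Reordering three covariant derivatives of $v$ costs $O(1)$, and reordering four costs $O(N)$.

Differentiate (5) in the direction $\nabla v$, and use $2\nabla v\cdot\nabla(v-t\phi)\ge|\nabla v|^2-|t\nabla\phi|^2$. This gives

$$\mathcal L|\nabla v|^2\ge c|\nabla^2v|^2-CN+\frac\beta\tau\big(|\nabla v|^2-|t\nabla\phi|^2\big).\tag{7}$$

Next differentiate (5) twice along the geodesic with velocity $e_1$, in a parallel frame. Denote these derivatives by dots. Since $v_{k1}=O(1)$, we have

$$\dot a^{ij}=O(1),\qquad\ddot a^{ij}=a^{ij}_{\xi_k}v_{k11}+O(1),\qquad\ddot b=b_{\xi_k}v_{k11}+O(1).$$

By convexity of the exponential,

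$$a^{ij}v_{11ij}+B^kv_{11k}+2\dot a^{ik}v_{1ki}\ge-CN+\frac\beta\tau(v_{11}-t\phi_{11}).\tag{8}$$

Choose a vector field $Y$ with $Y(z_0)=e_1$ whose covariant derivatives at $z_0$ solve $2a^{ij}\nabla_jY^k=\dot a^{ik}$. These derivatives are $O(1)$. The function $S(Y,Y)$ has a minimum at $z_0$, and $S(e_1,\cdot)=0$ there. The first-order condition is

$$v_{11k}+(|\nabla v|^2)_k=0.\tag{9}$$

The second-order condition gives

$$0\le a^{ij}S_{11;ij}+4a^{ij}S_{1k;i}\nabla_jY^k+2a^{ij}S(\nabla_iY,\nabla_jY).$$

Here $S_{1k;i}=-v_{1ki}+O(N)$ and $S=O(N)$. Thus

$$a^{ij}v_{11ij}+a^{ij}(|\nabla v|^2)_{ij}+2\dot a^{ik}v_{1ki}\le CN.\tag{10}$$

Add (7) and (8). The terms containing $B^k$ cancel by (9), and the total coefficient of $\beta/\tau$ is at least $K-H[t\phi]\ge1$. By (10),

$$c|\nabla^2v|^2+\beta/\tau\le C(1+|\nabla^2v|).$$

So $|\nabla^2v|\le C$ and $\beta\le C$ at $z_0$. Now (5) gives $1/\alpha\le C$, with $C$ independent of $t,\tau,\alpha$. This is false for $\alpha\le\alpha_0$.

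*Step 3: continuity method.* Fix $\tau$ and $\alpha\le\alpha_0$. Consider the set of $t\in[0,1]$ for which (5) has a smooth solution with $H[v]<K$. It contains $0$, where a constant is a solution because $F_\xi(0,z)=0$. It is open by the implicit function theorem, since the linearization $\mathcal L-\beta/\tau$ is invertible. It is closed by Step 1, Schauder estimates and Step 2. So it contains $1$.

Let $\tau\to0$. A subsequence of the solutions for $t=1$ converges in $C^1$ to a function $v$, which satisfies the stated inequalities by (5) and (6). On compact subsets of $\{v<\psi\}$ we have $\beta\to0$. Hence $\mathcal Av=-1/\alpha$ there, and $v$ is smooth there by Schauder theory. $\square$

## 3 Proof of Theorems 4.1 and 4.2 (Section 4)

For $\ell>0$ let

$$h_\ell(t)=\min_{r\ge\ell}\Big(\frac{t^2}{2r}+\frac r2\Big).$$

Then $h_\ell(t)\ge t$, with equality for $t\ge\ell$. Also $h_\ell(0)=\ell/2$, and $h_\ell$ is 1-Lipschitz. Since $\nabla^2d^2\le C$, both $h_\ell(d)$ on $X$ and $h_\ell(d(p,\cdot))$ on $M$ have Hessian at most $C/\ell$.

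Put $r_0=\operatorname{inj}(M)/4$. Let $v$ be given by Proposition S3 for $\psi=h_{r_0}(d)$, and set $V=\min(v,d)$ and $\Omega=\{V<d\}$. We show that $V$ has the stated properties and equals $U_\alpha$.

*Step 1: exactness.* For $p,q\in M$ define

$$w(x,y)=d(p,q)-h_\ell(d(p,x))-h_\ell(d(q,y)).\tag{11}$$

Then $w\le d\le\psi$, $|\nabla w|\le2$ and $\nabla^2w\ge-C/\ell$. Mollifying in charts shows that $\mathcal Aw\ge-C_1/\ell$ in distributions, for $\ell\le r_0$.

Take $\ell=2C_1\alpha$ and $\zeta=(w-v)_+$. On $\{\zeta>0\}$ we have $\mathcal Av=-1/\alpha$, so

$$0\le\int\big(F_\xi(\nabla w,z)-F_\xi(\nabla v,z)\big)\cdot\nabla\zeta\le-\frac1{2\alpha}\int\zeta.$$

Hence $v\ge w$. The choice $(p,q)=(x,y)$ gives $v\ge d-\ell$.

If $\operatorname{dist}(z,\mathcal C)>2\ell$, a shortest geodesic from $x$ to $y$ can be extended by $\ell$ at both ends and remain shortest, because its pair of endpoints never meets $\mathcal C$. With $p,q$ the new endpoints, $w(z)=d(z)$. We conclude that

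$$d-\ell\le V\le d,\qquad\Omega\subset\{\operatorname{dist}(\cdot,\mathcal C)\le2\ell\}.$$

For small $\alpha$, it follows that $V\geq0$, that $V=d$ on $\{d\le3r_0\}$, and that $V=v$ on $\{d\ge r_0\}$. This gives item 3, and the smoothness and the equation in item 4. By Lemma S1, no $C^{1,1}$ function touches $d$ from below on $\mathcal C$. So $\mathcal C\subset\Omega$, which completes item 2.

*Step 2: the obstacle problem.* On $\{d<3r_0\}$, the function $d$ is the maximum of the functions (11) with $\ell=r_0/2$. Hence $\nabla^2d\ge-C$ there, and $\mathcal Ad\ge-1/\alpha$ for small $\alpha$. Thus $\mu=\mathcal AV+1/\alpha$ is a nonnegative measure on $X$, carried by $\{V=d\}$. For Lipschitz $U\le d$, convexity gives

$$J(U)-J(V)\ge-\alpha\int(U-V)\,d\mu\ge0.$$

This is item 1.

*Step 3: the two gradient bounds.* Embed $M$ isometrically in a Euclidean space. For $\xi_1\in T_xM$, let $\Gamma(x,\xi_1,t)$ be the velocity of the curve $t\mapsto\exp_x(-t\xi_1)$, viewed as a Euclidean vector. Define

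$$P(z,t,\xi)=|\xi_1|^2+\kappa\,|\xi_2-\Gamma(x,\xi_1,t)|^2.$$

For bounded $t$ and $\xi$, its second derivative in the fiber direction $\eta=(\eta_1,\eta_2)$ is at least

$$(2-C\kappa)|\eta_1|^2+2\kappa|\eta_2-\Gamma_{\xi_1}\eta_1|^2.$$

Fix $\kappa>0$, independent of $\alpha$, so that this is at least $c|\eta|^2$ on the range of $(V,\nabla V)$. Put $Q(z)=P(z,V(z),\nabla V(z))$, which is continuous on $\overline\Omega$.

Let $z\in\partial\Omega$, and let $\gamma:[0,d(z)]\to M$ be a shortest geodesic from $x$ to $y$, with midpoint $s$. The function $d(\cdot,s)+d(s,\cdot)$ is smooth near $z$ and touches $V$ from above there. Hence $\nabla V(z)=(-\dot\gamma(0),\dot\gamma(d(z)))$, and $Q(z)=1$.

In $\Omega$, differentiating $\mathcal AV=-1/\alpha$ gives $a^{ij}V_{lij}+B^kV_{lk}=O(N)$, in the notation of Supplemental 2 applied to $V$. By the chain rule,

$$\mathcal LQ=a^{ij}P_{\xi_k\xi_l}V_{ki}V_{lj}+O(N)\ge c|\nabla^2V|^2-C(1+|\nabla^2V|).$$

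The equation also gives $|\nabla^2V|\ge c/\alpha$ for small $\alpha$. After decreasing $\alpha_0$, we get $\mathcal LQ>0$. So $Q$ has no local maximum in $\Omega$, and $|\nabla_1V|^2\le Q<1$ there. Exchanging the factors gives $|\nabla_2V|<1$.

At off-diagonal points outside $\Omega$, the touching argument above gives $|\nabla_iV|=1$. Thus $V$ is admissible in (3), and Step 2 yields $V=U_\alpha$. This proves Theorem 4.1.

For Theorem 4.2, run the same three steps on $M$, with obstacle $h_{r_0}(d(x_0,\cdot))$, barriers $d(x_0,q)-h_\ell(d(q,\cdot))$, and $P=|\xi|^2$. Lemma S1 is used with its first variable fixed at $x_0$. $\square$

## 4 Proof of Theorem 5.1 (Section 5.1)

Write $U=U_\alpha$ and $e=d^2-U^2\ge0$. By Theorem 4.1, $\nabla^2e\le C/\alpha$. So (1) gives, at points of differentiability,

$$|\nabla e|^2\le Ce/\alpha.\tag{12}$$

### 4.1 The Distance Is Smooth Where the Gap Is Small

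**Lemma S4.** *There is $c_0>0$ such that, for small $\alpha$, the following holds. If $e(z_0)\le c_0\alpha^2$, then $d^2$ is smooth near $z_0$, and $|\nabla^kd^2(z_0)|\le C_k\alpha^{2-3k/2}$ for all $k\ge2$.*

*Proof.* Let $s_0$ be a midpoint of $z_0$, and use normal coordinates at $z_0$ and $s_0$. Put $\varphi(s)=G(z_0,s)-d^2(z_0)\ge0$ and $A=D^2\varphi(0)$.

For each $s$, the function $G(\cdot,s)-U^2$ is nonnegative on $X$ and has Hessian at most $C/\alpha$. If $s$ is close to a midpoint of $z_0$, then (1) gives

$$|\nabla_zG(z_0,s)-\nabla U^2(z_0)|^2\le\frac C\alpha\big(\varphi(s)+e(z_0)\big).$$

Apply this to $s$ and to $s_0$. By (2), and because $\exp_x$ is Lipschitz on bounded sets,

$$\alpha\,d(s,s_0)^2\le C_2\big(\varphi(s)+c_0\alpha^2\big).\tag{13}$$

*The midpoint is nondegenerate.* For a unit vector $\xi$ and small $t$, Taylor's formula gives

$$\varphi(t\xi)+\varphi(-t\xi)\le A(\xi,\xi)t^2+C_3t^4.$$

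Combine this with (13) at $t^2=\alpha/(2C_2C_3)$. If $c_0\le1/(8C_2^2C_3)$, we obtain

$$A\ge(\alpha/C_2)I.\tag{14}$$

*The midpoint is unique.* By (13), another midpoint would have the form $t\xi$ with $|\xi|=1$, $t>0$ and $t^2\le C_2c_0\alpha$. On this line, $\varphi$ has double zeros at $0$ and $t$. By Rolle's theorem its second and third derivatives each vanish somewhere in between. Hence $A(\xi,\xi)\le Ct^2\le Cc_0\alpha$, which contradicts (14) for small $c_0$. So $d^2$ is smooth near $z_0$.

*Derivative bounds.* Let $T=\alpha A^{-1/2}$, so that $\|T\|\le C\alpha^{1/2}$ by (14). Define

$$\widetilde G(\zeta,\sigma)=\alpha^{-2}\big[G(\alpha^{3/2}\zeta,T\sigma)-G(\alpha^{3/2}\zeta,0)\big].$$

We claim that every derivative $\partial_\zeta^i\partial_\sigma^j\widetilde G(0,0)$ is bounded independently of $\alpha$ and $z_0$. It vanishes if $j=0$. Otherwise it is $O(\alpha^{3i/2+j/2-2})$, which is bounded if $i\ge1$ or $j\ge4$. Moreover $\widetilde G_\sigma(0,0)=0$ and $\widetilde G_{\sigma\sigma}(0,0)=I$.

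Only $(i,j)=(0,3)$ remains. For $|\sigma|\le1$,

$$0\le\widetilde G(0,\sigma)=\tfrac12|\sigma|^2+p_3(\sigma)+O(1),$$

where $p_3$ is the cubic Taylor term. It is odd and bounded below, hence bounded. This proves the claim.

Let $\tilde f(\zeta)$ be the local minimum value of $\widetilde G(\zeta,\cdot)$ near $\sigma=0$. By implicit differentiation, each derivative of $\tilde f$ at $0$ is a polynomial in the derivatives just bounded. The estimate follows from $d^2(z)=G(z,0)+\alpha^2\tilde f(\alpha^{-3/2}z)$. $\square$

### 4.2 The Minimizer Is Smooth Where the Gap Is Large

Suppose $e(z_0)\ge c_0\alpha^2/2$. By (12), $\sqrt e$ is $C\alpha^{-1/2}$-Lipschitz. So the ball of radius $r=c\alpha^{3/2}$ about $z_0$ lies in $\Omega_\alpha$. In normal coordinates, put

$$u(\zeta)=\alpha r^{-2}\big[U(r\zeta)-U(0)-r\,DU(0)\cdot\zeta\big].$$

This function is bounded in $C^{1,1}$ on the unit ball. With $a^{ij},b$ now denoting the coefficients in coordinates, it solves $a^{ij}u_{ij}+\alpha b=-1$, where the coefficients are evaluated at $(DU(0)+(r/\alpha)Du,\ r\zeta)$. Since $r/\alpha\le1$, Schauder estimates bound each derivative of $u$ at $0$ uniformly. Thus $|\nabla^kU(z_0)|\le C_kr^{2-k}/\alpha$ for $k\geq2$, and

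$$|\nabla^kU^2(z_0)|\le C_k\alpha^{2-3k/2}\qquad(k\ge2).\tag{15}$$

### 4.3 Conclusion

By (4), $U\le\rho_\alpha\le d$, so item 1 follows from Theorem 4.1.

For each $t>0$, the function $\min\{d,\sqrt{U^2+\alpha^2t}\}$ is symmetric and separately 1-Lipschitz. Its norm in $L^2(\nu\,dt)$ is $\rho_\alpha$, which therefore has the same properties. The function $\delta$ of Lemma 3.1 is bounded below by a positive constant near the compact set $\mathcal C$. Hence $d-\rho_\alpha\le d-U\le\delta$ for small $\alpha$, and both $U$ and $\rho_\alpha$ are metrics.

Minima and averages preserve upper Hessian bounds, so $\nabla^2\rho_\alpha^2\le C$.

Finally, write $\rho_\alpha^2=d^2-\alpha^2\Phi(e/\alpha^2)$ with the smooth function $\Phi(q)=\int(q-t)_+\nu(t)\,dt$. There are three cases.

- Near a point with $e\le c_0\alpha^2/2$, we have $\rho_\alpha^2=d^2$, and Lemma S4 applies.
- Near a point with $e\ge c_0\alpha^2$, the function $\rho_\alpha^2-U^2$ is constant, and (15) applies.
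- At the remaining points both estimates apply. Together with (12), they give $|\nabla^j(e/\alpha^2)|\le C_j\alpha^{-3j/2}$ for all $j\ge1$. By the chain rule, the $k$-th derivatives of $\alpha^2\Phi(e/\alpha^2)$ are $O(\alpha^{2-3k/2})$.

This proves smoothness and item 3. For the Dirichlet energy, invariance under isometries follows from uniqueness in (3). $\square$

## 5 Proof of Theorem 5.2 (Section 5.2)

*The surface.* Let $g_0=dr^2+\sin^2r\,d\theta^2$ be the round metric tensor on $S^2$, with poles $x_0$ at $r=0$ and $y_0$ at $r=\pi$. Let $\chi(r)\ge0$ be smooth and compactly supported in $(0,\pi)$, with $\chi(\pi/2)>0$. Put

$$q(\theta)=(1-\cos\theta)^2,\qquad g=(1+\chi q)^2g_0.$$

Since $(q')^2\le4q$, the functions $r\pm\kappa\chi^2q$ have squared $g_0$-gradient at most $1+C\kappa\chi q$. For small $\kappa>0$ they are therefore 1-Lipschitz for $g$. This gives the lower bounds below, and meridians give the upper bounds. For $s=(r,\theta)$,

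$$\kappa\chi^2q\le d(x_0,s)-r\le Cq,\qquad\kappa\chi^2q\le d(s,y_0)-(\pi-r)\le Cq.$$

It follows that $z_0=(x_0,y_0)$ has distance $\pi$ and the single midpoint $s_0=(\pi/2,0)$. Near $s_0$, the function $G(z_0,s)-\pi^2$ is comparable to $(r-\pi/2)^2+\theta^4$.

*Normal form.* The germ of $G(z_0,\cdot)$ at $s_0$ is thus a minimum of type $A_3$. We use the splitting lemma with parameters and the versal unfolding of $\sigma^4$ [Arnold et al. 1985]. They provide coordinates $(\sigma,\tau)$ for $s$, depending smoothly on $z$, and smooth functions $f_0,\lambda,\mu$ with $\lambda(z_0)=\mu(z_0)=0$, such that near $(z_0,s_0)$

$$G=f_0(z)+\tau^2+\sigma^4+\lambda(z)\sigma^2+\mu(z)\sigma.$$

We claim that $d\lambda$ and $d\mu$ are independent at $z_0$. First, $d\mu(z_0)$ is the derivative of $\partial_zG$ in a null direction of $G_{ss}$. It is nonzero by (2).

Next let $z_t=(x_0,y_t)$ with $y_t=(\pi-t,0)$ and $t\ge0$. Its midpoint is $(L,0)$, where $L=(\pi-t)/2$. The curvature equals 1 along the meridian $\theta=0$, so $G_{ss}$ has eigenvalues $8$ and $8L\cot L$ at this midpoint. The second is comparable to $t$.

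The midpoint has coordinate $\sigma_t=O(t)$, and $\lambda(z_t)=O(t)$. The critical point equation gives

$$\mu(z_t)=-4\sigma_t^3-2\lambda(z_t)\sigma_t=O(t^2).$$

The Hessian computation shows that $12\sigma_t^2+2\lambda(z_t)$ is comparable to $t$. So along this curve $\mu$ has zero derivative at $t=0$, while $\lambda$ has positive derivative. This proves the claim, and we complete $(\lambda,\mu)$ to a coordinate system centered at $z_0$.

*The lower bound.* Near $z_0$, on the set $\{\lambda>0\}$,

$$d^2=f_0+\lambda^2\,\Psi(\mu/\lambda^{3/2}),\qquad\Psi(p)=\min_\sigma(\sigma^4+\sigma^2+p\sigma).$$

The function $\Psi$ is smooth, so $\mathcal C\subset\{\lambda\le0\}$ near $z_0$. Since $|\Psi(p)|$ grows like $|p|^{4/3}$, it is not a polynomial. For each $k$, choose $p_k$ with $\Psi^{(k)}(p_k)\ne0$.

Let $\Lambda$ exceed the Lipschitz constant of $\lambda$ near $z_0$. Consider the point with $\lambda=\Lambda\varepsilon$, $\mu=p_k\lambda^{3/2}$ and the other coordinates zero. For small $\varepsilon$, its distance to $\mathcal C$ exceeds $\varepsilon$, so $R=d^2$ near it. At this point

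$$\partial_\mu^kR=\Psi^{(k)}(p_k)\,(\Lambda\varepsilon)^{2-3k/2}+O(1).$$

For $k\ge2$ the first term dominates, which proves the theorem. $\square$
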